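\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DontPrintSemicolon

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vone}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\polylog}{polylog}

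\begin{document}

\title{Optimal Transport with Almost-Linearly Many Nearest Neighbor\\ Operations via Regularization Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Chen, Liu, Peng and Ramaswami \cite{CCLPR22} showed that repeatedly doubling the regularization parameter lets the \textsc{Sinkhorn} algorithm solve integral \emph{optimal transport} with a logarithmic dependence on $1/\eps$. Each of their iterations reads the whole cost matrix. We show that a doubling schedule, with a different regularizer, can be run using only nearest neighbor access to the costs. For $N$ rows and columns, integral marginals of total mass $M$ with $\log(M/\eps)\le\polylog N$, and arbitrary costs in $[0,1]$, we compute a plan with additive error $\eps$ deterministically. The algorithm uses $N^{1+o(1)}$ dynamic weighted nearest neighbor operations, on both rows and columns, and $N^{1+o(1)}$ further time. The previous bound was $\Ot(N^{3/2})$, already for unit masses. The same bound holds for exact bottleneck transport with unweighted nearest neighbor operations. In particular, bipartite Euclidean bottleneck matching in the plane takes $N^{1+o(1)}$ time, improving the exponent $4/3$.
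\end{abstract}

\section{Introduction}

Let $\vr\in\mathbb{Z}^n_{>0}$ and $\vc\in\mathbb{Z}^m_{>0}$ have the same total mass $M$, and put $N=n+m$. For a cost matrix $\mQ$, the \emph{optimal transport} (OT) problem is
\begin{equation}\label{eq:OT}
OPT=\min_{\mX\in\mU(\vr,\vc)}\langle\mQ,\mX\rangle,\qquad
\mU(\vr,\vc)=\{\mX\in\R_{\ge0}^{n\times m}:\mX\vone=\vr,\ \mX^\top\vone=\vc\}.
\end{equation}

The \textsc{Sinkhorn} algorithm solves an entropic regularization of \eqref{eq:OT} with a parameter $\eta$ \cite{Cut13}. With fixed $\eta$, its guarantees for OT are polynomial in $1/\eps$ \cite{AWR17}, and in practice $\eta$ is increased gradually \cite{Sch19}. Chen, Chen, Liu, Peng and Ramaswami \cite{CCLPR22} proved that doubling $\eta$ gives $\Ot(M^2\log(1/\eps))$ iterations. In their analysis, the duality gap after a doubling and the progress of one step both scale as $1/\eta$, so every phase obeys the same bound.

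When $\mQ$ is stored explicitly, minimum cost flow solves \eqref{eq:OT} in $(nm)^{1+o(1)}$ time \cite{CKLPPS22}. Often, however, $\mQ$ is given implicitly by $N$ points, and reading all of it is too expensive. A natural form of access is then the limit $\eta\to\infty$ of a \textsc{Sinkhorn} update: for a row $i$, find the column $j$ minimizing $\mQ_{ij}-w_j$, and likewise for a column. This is a weighted nearest neighbor query. Such queries have been used in geometric matching since Vaidya \cite{Vai89}, but the resulting algorithms make about $N^{3/2}$ of them, even for unweighted matching \cite{EIK01,SA12}. We ask whether high accuracy can be reached with as few queries as $N^{o(1)}$ sweeps over the rows and columns.

\subsection{Our Results}

A \emph{weighted nearest neighbor oracle} for $\mQ$ maintains any number of sets of rows and sets of columns, initially empty. One may insert an element $v$ with a weight $w_v$, delete an element, or query a set with an element of the other side. The query returns the member minimizing the cost entry minus its weight, together with that entry. The oracle is \emph{unweighted} if only zero weights are allowed. We write $T\ge1$ for the amortized time per operation.

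\begin{theorem}[Optimal transport]\label{thm:main}
Let $\mQ\in[0,1]^{n\times m}$ and $0<\eps<1$, with $\log(M/\eps)\le\polylog N$. Given a weighted nearest neighbor oracle, Algorithm~\ref{alg} deterministically computes an integral $\mX\in\mU(\vr,\vc)$ with $\langle\mQ,\mX\rangle\le OPT+\eps$. It uses $N^{1+o(1)}$ oracle operations and $N^{1+o(1)}$ further time. In particular, instances whose costs and masses are integers of $\polylog N$ bits are solved exactly within these bounds.
\end{theorem}

\begin{theorem}[Bottleneck transport]\label{thm:bottleneck}
Let $\mC\in\R^{n\times m}$ and $\log M\le\polylog N$. Given an unweighted nearest neighbor oracle for $\mC$, one can deterministically compute an integral $\mX\in\mU(\vr,\vc)$ minimizing $\max\{\mC_{ij}:\mX_{ij}>0\}$ with $N^{1+o(1)}$ oracle operations and $N^{1+o(1)}$ further time. Entries of $\mC$ are used only in comparisons.
\end{theorem}

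Neither theorem assumes any structure in the matrix. Both bounds are optimal up to $N^{o(1)}$ in the sense that the output has $\Omega(N)$ nonzero entries. Table~\ref{tab} compares them with earlier work.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Oracle operations & Problem\\\hline
Theorem~\ref{thm:main} & $N^{1+o(1)}$ & Integral OT, $\log(M/\eps)\le\polylog N$\\\hline
Theorem~\ref{thm:bottleneck} & $N^{1+o(1)}$ & Integral bottleneck OT, $\log M\le\polylog N$\\\hline
\cite{Vai89,AES99} & $\Ot(N^2)$ & Unit masses, exact, real costs\\\hline
\cite{SA12} & $\Ot(N^{3/2}\log(1/\eps))$ & Unit masses, additive error $\eps$\\\hline
\cite{EIK01} & $O(N^{3/2})$ & Maximum cardinality matching\\\hline
\end{tabular}
\caption{Algorithms based on nearest neighbor oracles}\label{tab}
\end{table}

\begin{corollary}\label{cor:apps}
For integral masses of $\polylog N$ bits, the following hold.
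\begin{enumerate}
\item[(a)] Euclidean bottleneck transport between $N$ points in the plane, that is, the $\infty$-Wasserstein distance, can be computed exactly in $N^{1+o(1)}$ time on a real RAM. This includes bipartite bottleneck matching.
\item[(b)] In fixed dimension $d\ge3$ the time is $O(N^{2-2/(\lceil d/2\rceil+1)+\eps_0})$ for any fixed $\eps_0>0$. The same bound holds for exact squared Euclidean OT with integer coordinates of $\polylog N$ bits.
\item[(c)] If a neighbor of any vertex in a dynamic vertex set can be found in amortized time $T$ per operation, a maximum bipartite matching takes $N^{1+o(1)}T$ time. For planar points and disks of arbitrary radii, with containment as adjacency, this is $N^{1+o(1)}$.
\item[(d)] With quantum queries to integer costs of $\polylog N$ bits and quantum-readable memory, OT can be solved exactly with high probability in $N^{3/2+o(1)}$ time.
\end{enumerate}
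\end{corollary}

The previous exponents were $4/3$ for (a), and $3/2$ for points and disks in (c) \cite{CCCK24}. Part (d) nearly matches the $\Omega(N^{3/2})$ query lower bound for bipartite matching \cite{Zha05}.

Our algorithm maintains a flow on a small, growing set of arcs, and looks for pairs that nearly violate the dual constraints. The dual variables change too often to be copied into the oracle. Instead, at each scale of reduced cost, we cluster the vertices into expanders and store dual variables only \emph{relative to their cluster}. These relative values change rarely. Clusters at one scale are used to find nearly tight pairs that the next finer scale has not yet put together.

The main difficulty is a feedback loop. New arcs move the dual variables, which damages clusters, whose repair needs new arcs. We choose the regularizer so that this loop loses potential: creating a cluster edge costs only $3\delta$ for a small $\delta$, while an edge that fails releases at least $1$. The analysis is in Section~\ref{sec:alg}, the clustering in Section~\ref{sec:cluster}, and the bottleneck version in Section~\ref{sec:bottleneck}. The $N^{o(1)}$ factors are large, and we make no claim of practicality.

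\subsection{Related Work}

\paragraph{Geometric matching.} Besides the algorithms in Table~\ref{tab}, the closest work is that of Cabello, Cheng, Cheong and Knauer \cite{CCCK24}. They cover the graph by bicliques and run maximum flow, so their exponents are those of range counting. Ours are those of range emptiness. See \cite{LR21} for the $N^{3/2}$ barrier and for approximation algorithms below it.

\paragraph{Query complexity.} Nisan \cite{Nis21} asked how many demand queries bipartite matching needs. Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai \cite{BBEMN22} used cutting planes to show that $\Ot(N)$ queries suffice if a query can search an arbitrary set of pairs. They also obtained $\Ot(N^{3/2})$ quantum queries. These results bound queries, and not running time. Each of our queries involves one vertex, as in Nisan's model. His model allows queries from one side only, and our theorems do not cover that restriction.

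\paragraph{Techniques.} The doubling schedule and its gap argument follow \cite{CCLPR22}. The power barrier and descent along minimum ratio cycles come from \cite{CKLPPS22}, and we use them on a growing graph as in \cite{CKLMP24}. Expanders were used to detect changes in dual variables in \cite{BLN20}. We also use the girth argument for greedy spanners \cite{ADDJS93}, bundles of spanners \cite{Kou14}, and the entropy analysis of the cut-matching game \cite{KKOV07}.

\subsection{Notation}

Let $V$ be the set of all rows and columns. A \emph{pair} is $e=(i,j)$ with $i$ a row and $j$ a column. An \emph{arc} $a$ is a copy of a pair, directed from $i$ to $j$, with cost $\mQ_a$. Parallel arcs are allowed. Paths ignore directions, and circulations may have either sign. A flow $\vf\ge0$ is \emph{feasible} if it has marginals $\vr,\vc$. For $\vy\in\R^V$, the reduced cost of a pair or arc is $\sigma_e(\vy)=\eta\mQ_e-y_i+y_j$. Any two feasible flows satisfy
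\begin{equation}\label{eq:identity}
\sum_a f_a\sigma_a(\vy)-\sum_a f'_a\sigma_a(\vy)=\eta\,(\cost\vf-\cost\vf').
\end{equation}
A $\phi$-expander is a multigraph of conductance at least $\phi$. We assume $N$ is large and count arithmetic operations. As in \cite{CKLPPS22}, we write the analysis in exact arithmetic. All internal quantities are quasi-polynomially bounded, and fixed point numbers of $\polylog N$ bits suffice for them.

\section{Regularization Scheduling on an Implicit Graph}\label{sec:alg}

\subsection{Data Structures}

We use three known deterministic data structures, restated in the form we need. In the first two, $\kappa=N^{o(1)}$, there are $N$ vertices, and any $t\le N^2$ operations take $(N+t)N^{o(1)}$ time.

\begin{theorem}[Minimum ratio cycles \cite{CKLMP24}]\label{thm:mrc}
Fix $\gamma,\xi>0$. One can maintain a directed multigraph with lengths $\ell_a>0$, gradients $g_a$ and flows $f_a$, all numbers having $\polylog N$ bits, under insertion and deletion of arcs, reading of a flow value, and the following operation \textsc{Step}.
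\begin{itemize}
\item Either it certifies that $\sum_ag_a\Delta_a\ge-\gamma\sum_a\ell_a|\Delta_a|$ for every circulation $\bm\Delta$,
\item or it adds to $\vf$ a circulation with $\sum_a\ell_a|\Delta_a|\le\xi$ and $\sum_ag_a\Delta_a\le-\gamma\xi/\kappa$. It then reports a set containing every arc whose flow has moved by more than $\xi/\ell_a$ since it was inserted or last reported.
\end{itemize}
The total number of reported arcs is $N^{o(1)}$ times the number of calls to \textsc{Step}.
\end{theorem}

\begin{theorem}[Short paths \cite{KMP24}]\label{thm:apsp}
One can maintain an undirected graph under edge insertions and deletions and answer distance queries with an estimate between the distance and $\kappa$ times the distance. A path no longer than the estimate can be output in $N^{o(1)}$ time per edge.
\end{theorem}

\begin{theorem}[Closest pairs \cite{Epp95}]\label{thm:bcp}
For a dynamic set of weighted rows and a dynamic set of weighted columns, the pair minimizing $\mQ_{ij}-w_i-w_j$ can be maintained with $\polylog N$ amortized oracle operations and time per update. If all weights are zero, an unweighted oracle suffices.
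\end{theorem}

The fourth data structure is new. It maintains a multiset of edges on $V$, called \emph{links}, and nested sets $V=V_0\supseteq\dots\supseteq V_J$ with $J\le\log N$. Each $v\in V_d$ has an $O(\log N)$-bit \emph{$d$-label}. The \emph{depth} of $v$ is the largest $d$ with $v\in V_d$. Two vertices are \emph{joined} if they have the same $d$-label, where $d$ is the smaller of their depths.

Initially there are no links. The operation \textsc{Add}$(u,v)$ creates a link, and is allowed only if $u,v$ are not joined. The operation \textsc{Break}$(a)$ deletes a link. During either operation the structure may discard further links, which we say it \emph{releases}. The next two lemmas are proved in Section~\ref{sec:cluster}, with a common $R=N^{o(1)}$ that depends only on $N$.

\begin{lemma}[Clustering]\label{lem:cluster}
There is a deterministic implementation such that, over any sequence of at most $N^2$ operations of which $D$ are breaks:
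\begin{enumerate}
\item[(a)] there are always at most $RN$ links, and joined vertices are connected by a path of at most $R$ links;
\item[(b)] the number of calls to \textsc{Add}, the number of changes to labels and depths, and the total time are each at most $R(N+D)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Relative coordinates]\label{lem:coord}
Let $\nu>0$ and $\Lambda\ge1$, and let each link $a=(i,j)$ carry a number $g_a$. Suppose that at certain \emph{checkpoints} there is a $\vy$ with $|g_a-(y_i-y_j)|\le\nu$ for all links, and that each $g_a$ moves by at most $\Lambda\nu$ between consecutive checkpoints. Then one can maintain numbers $\zeta^d_v$ for $v\in V_d$ such that, at every checkpoint and for every such $\vy$,
\[
|(\zeta^d_u-\zeta^d_v)-(y_u-y_v)|\le R\nu\qquad\text{whenever $u,v$ have the same $d$-label.}
\]
If the $g_a$ are changed $U$ times, the total time and the number of changes to $\zeta$ are $\Lambda^2N^{o(1)}(N+D+U)$.
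\end{lemma}

\subsection{The Algorithm}

\paragraph{Parameters.} Let $L=\lceil20\ln(NM/\eps)\rceil$, and enlarge $R$ so that $R\ge L$. Define, in this order,
\begin{gather*}
h=\lceil2\kappa R\rceil,\qquad \delta=\frac1{6R},\qquad \beta=\frac{\delta^2}{70h},\qquad \gamma=\frac{\beta}{400h},\qquad q=\Big\lceil\frac{10}{\gamma\delta}\Big\rceil,\\
\omega=20\gamma\beta,\qquad \lambda=\frac{\omega}{30},\qquad \gamma'=\frac{\gamma}{12\kappa},\qquad \xi=\frac{\gamma'\lambda}{L}.
\end{gather*}
All of these are $N^{\pm o(1)}$. For \emph{scales} $k=0,\dots,L$ put
\[
\tau_k=\frac{2^k\eps}{MN^5},\qquad\theta_k=\gamma\tau_k .
\]
Then $\theta_1\ge Me^{-L}$ and $\tau_L>M$. By Theorem~\ref{thm:apsp}, a \emph{path query} either returns a simple path of at most $h$ edges or certifies that the distance exceeds $2R$.

\paragraph{The potential.} We maintain a positive feasible flow $\vf$ on a growing set of arcs. Each arc is \emph{plain}, a \emph{probe} of some scale $k\ge1$, or a \emph{link} of some scale $k\ge1$. With $b(x)=\lambda(M/x)^{1/L}$, its regularizer is
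\[
\varphi_a(x)=b(x)+\begin{cases}0&\text{if $a$ is plain,}\\ \omega\ln(\theta_k/x)&\text{if $a$ is a probe of scale $k$,}\\ \tau_k/x&\text{if $a$ is a link of scale $k$.}\end{cases}
\]
The links of each scale are kept in their own copy of Lemma~\ref{lem:cluster}. The probes of each scale are divided among $q$ \emph{probe graphs}. Each link graph and each probe graph supports path queries. With $W=L(2q+R)N=N^{1+o(1)}$ and $s_a=-\varphi_a'$, define
\[
\Psi=\eta\,(\cost\vf-OPT)+\sum_a\varphi_a(f_a)+W,\qquad G=\sum_af_as_a(f_a).
\]
Each $s_a$ is a positive combination of powers $x^{-p}$ with $1\le p\le2$. Hence, for $0<x'\le M$,
\begin{equation}\label{eq:smooth}
x's_a(x')\ge\lambda/L,\qquad\text{and}\qquad |s_a(x)-s_a(x')|\le3u\,s_a(x')\quad\text{if }|x-x'|\le ux',\ u\le1/5 .
\end{equation}

\paragraph{Refreshing an arc.} Each arc has a recorded flow $\bar f_a$. It is stored in Theorem~\ref{thm:mrc} with $\ell_a=s_a(\bar f_a)$ and $g_a=\eta\mQ_a-\ell_a$. To \emph{refresh} $a$, set $\bar f_a=f_a$ and apply two rules.
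\begin{itemize}
\item A probe of scale $k$ with $f_a\le\theta_k$ becomes plain and leaves its probe graph.
\item A link of scale $k$ with $f_a\le\tau_k$ becomes plain, and we call \textsc{Break} on it.
\end{itemize}
Then recompute $\ell_a$ and $g_a$. A released link becomes plain and is refreshed. We also refresh every reported arc and every arc whose flow we change directly.

\paragraph{Candidates.} The state is \emph{centered} when \textsc{Step} has just returned a certificate. The centered states are the checkpoints for Lemma~\ref{lem:coord}. We run that lemma at each scale $k\ge1$ with $\nu=2\gamma/\tau_k$ and $\Lambda=1/\gamma$, and restart it whenever $\eta$ changes. At scale $0$, all vertices have depth $0$, the same label, and coordinate $0$.

A pair $(i,j)$ is a \emph{candidate at scale $k\ge1$} if it is joined at scale $k-1$, it is not joined at scale $k$, and
\begin{equation}\label{eq:cand}
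\eta\mQ_{ij}-\zeta_i+\zeta_j\le\beta/\tau_k .
\end{equation}
Here $\zeta$ denotes the coordinates of scale $k-1$, at the smaller of the depths of $i$ and $j$.

\paragraph{Initial flow.} The \emph{star arcs} are the pairs that contain the first row or the first column. Put flow $1/N$ on each. Route the remaining mass greedily on at most $N$ more arcs, each carrying a positive multiple of $1/N$. Call this flow $\vf^0$. All its arcs are plain.

\begin{algorithm}[ht]
\caption{\textsc{ImplicitTransport}$(\mQ,\vr,\vc,\eps)$}\label{alg}
$\vf\gets\vf^0$, \ $\eta\gets1/M$\;
\While{true}{
Call \textsc{Step}, refreshing the reported arcs, until the state is centered\;
Update the coordinates at all scales\;
\eIf{there is no candidate}{
\lIf{$\eta\ge N^2/\eps$}{round $\vf$ to an integral flow and \Return it}
$\eta\gets2\eta$, and refresh all arcs\;
}{
Take a candidate $e=(i,j)$, at scale $k$\;
Make a path query for $i,j$ in each of the $q$ probe graphs of scale $k$\;
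\eIf{some probe graph returns no path}{
\emph{Probe step:} put a new copy of $e$ in that graph, as a probe of scale $k$\;
Send $3\theta_k$ along it and back along a path of at most $h$ links of scale $k-1$ (at most three star arcs if $k=1$)\;
}{
\emph{Link step:} create a new copy of $e$ as a link of scale $k$\;
Send $q\theta_k/10$ along it, and $\theta_k/10$ back along each of the $q$ paths\;
Call \textsc{Add}$(i,j)$ at scale $k$\;
}
}
}
\end{algorithm}

A link is cheap to create only if it starts with much more flow than $\tau_k$, and a path of the previous scale need not be able to supply that much. Probes accumulate the required flow in small amounts, and each probe step lowers the potential.

\subsection{Analysis}

Throughout, we assume that $\Psi\le N^{3/2}$ has held so far and that at most $N^2$ operations have been made. Lemma~\ref{lem:count} and the proof of Theorem~\ref{thm:main} give $N^{1+o(1)}$ for both quantities, so the assumption persists by induction on time.

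\begin{lemma}[Algorithm invariants]\label{lem:inv}
After the refreshes that follow any step:
\begin{enumerate}
\item[(a)] $\vf$ is positive and feasible, and $|f_a-\bar f_a|\le\gamma'\bar f_a$ for every arc.
\item[(b)] A probe of scale $k$ has $\bar f_a>\theta_k$ and $\ell_a\le2\omega/\theta_k$. A link of scale $k$ has $\bar f_a>\tau_k$ and $\ell_a\le2/\tau_k$.
\item[(c)] There are at most $W$ probes and links. Moreover $0\le\sum_ab(f_a)\le\Psi$ and $G\le\Psi/L+2W$.
\item[(d)] Making an arc plain never increases $\Psi$, and each break lowers $\Psi$ by at least $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The flow changes only by circulations. An arc that is not refreshed has $|f_a-\bar f_a|\le\xi/\ell_a\le\gamma'\bar f_a$ by \eqref{eq:smooth}. One call to \textsc{Step} moves an arc by at most $\gamma'\bar f_a$. A probe or link step moves an existing arc by at most $\bar f_a/10$, as checked in Lemma~\ref{lem:steps}. So the flow stays positive.

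(b) The lower bounds are the refresh rules. For $x\ge\theta_1$ we have $b(x)\le3\lambda$, so $-b'(x)\le3\lambda/x\le\omega/x$. This gives the bounds on $\ell_a$.

(c) An edge enters a probe graph only when its endpoints are at distance more than $2R\ge2\log_2N$. So every probe graph has girth above $2\log_2N$. A graph with $2N$ edges has a subgraph of minimum degree $3$, and hence a cycle of length at most $2\log_2N$. Thus each probe graph has fewer than $2N$ edges, and Lemma~\ref{lem:cluster}(a) bounds the links. As $f_a\le M$, each probe term is at least $-\omega L\ge-1$, which gives $\sum_ab(f_a)\le\Psi$. Finally, $f_as_a(f_a)$ equals $b(f_a)/L$, plus at most $2$ if $a$ is a probe or a link.

(d) The term removed from a probe is $\omega\ln(\theta_k/f_a)\ge0$. The term removed from a link is $\tau_k/f_a>0$, which is at least $1$ at a break.
\end{proof}

By (c), we have $3G\le N^2$ and $f_a\ge N^{-2L}$. In particular, lengths and gradients lie in the range required by Theorem~\ref{thm:mrc}.

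\begin{lemma}[Centering]\label{lem:center}
Each call to \textsc{Step} that adds a circulation lowers $\Psi$ by at least $\gamma\xi/(2\kappa)$. At a centered state there is a $\vy$, called a \emph{witness}, with
\begin{equation}\label{eq:witness}
|\sigma_a(\vy)-\ell_a|\le\gamma\ell_a\qquad\text{for every arc }a.
\end{equation}
Consequently $\sigma_a(\vy)>0$ on all arcs, and $\sum_af_a\sigma_a(\vy)\le1.5\,G$.
\end{lemma}
\begin{proof}
Along the step, $|f_a-\bar f_a|\le2\gamma'\bar f_a$. By the mean value theorem and \eqref{eq:smooth}, $\Psi$ changes by at most
\[
\sum_ag_a\Delta_a+6\gamma'\sum_a\ell_a|\Delta_a|\le-\frac{\gamma\xi}{\kappa}+6\gamma'\xi=-\frac{\gamma\xi}{2\kappa}.
\]
At a centered state, give each arc the length $g_a+\gamma\ell_a$ forwards and $-g_a+\gamma\ell_a$ backwards. The certificate says that there is no negative cycle. Shortest path potentials then give $|g_a-y_i+y_j|\le\gamma\ell_a$, which is \eqref{eq:witness}. The last claim follows from \eqref{eq:smooth} and Lemma~\ref{lem:inv}(a).
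\end{proof}

The algorithm never computes a witness. We next show that the coordinates reveal enough about it.

\begin{lemma}[Candidates]\label{lem:cand}
Let $\vy$ be a witness of a centered state.
\begin{enumerate}
\item[(a)] If $(i,j)$ is joined at scale $k-1$, then $|(\zeta_i-\zeta_j)-(y_i-y_j)|\le\beta/\tau_k$. The return path of a probe step can be found, and its arcs have $\bar f_a\ge\tau_{k-1}$ and $\ell_a\le2/\tau_{k-1}$.
\item[(b)] Every pair $e$ with $\sigma_e(\vy)\le0$ is a candidate at some scale.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) First let $k\ge2$. Links of scale $k-1$ have $0<\ell_a\le2/\tau_{k-1}$. Together with \eqref{eq:witness}, this verifies both hypotheses of Lemma~\ref{lem:coord}. The error is therefore at most $2R\gamma/\tau_{k-1}=4R\gamma/\tau_k\le\beta/\tau_k$. By Lemma~\ref{lem:cluster}(a), the path query on the links of scale $k-1$ succeeds, and Lemma~\ref{lem:inv}(b) applies to the path.

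Now let $k=1$, and put $Z=3N^3M/\eps$. By \eqref{eq:identity},
\[
\sum_af^0_a\sigma_a(\vy)\le\eta M+1.5\,G\le Z/N,
\]
since $\eta\le2N^2/\eps$. All terms are nonnegative, so $\sigma_a(\vy)\le Z$ on star arcs. On these arcs $|y_i-y_j|\le Z$ and $\ell_a\le2Z\le2/\tau_0$. By \eqref{eq:smooth}, also $\bar f_a\ge\lambda/(2LZ)\ge\tau_0$. Every pair is connected by at most three star arcs, and so has $|y_i-y_j|\le3Z\le\beta/\tau_1$.

(b) All pairs are joined at scale $0$. There is no link of scale $L$, because $\tau_L>M$, so no pair is joined at scale $L$. Let $k$ be the first scale at which $e$ is not joined. Then (a) gives \eqref{eq:cand}.
\end{proof}

\begin{lemma}[Duality gap]\label{lem:gap}
At a centered state with no candidate,
\begin{equation}\label{eq:gap}
\eta\,(\cost\vf-OPT)\le3G.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cand}(b), $\sigma_e(\vy)>0$ for all $nm$ pairs. Apply \eqref{eq:identity} with an optimal plan as $\vf'$, and use Lemma~\ref{lem:center}.
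\end{proof}

By Lemma~\ref{lem:cand}(a), a candidate at scale $k$ has $\sigma_e(\vy)\le2\beta/\tau_k$. The next lemma allows slightly more, for use in Section~\ref{sec:bottleneck}.

\begin{lemma}[Cost of new arcs]\label{lem:steps}
At a centered state, let $e$ be joined at scale $k-1$, with $\sigma_e(\vy)\le3\beta/\tau_k$. Then a probe step on $e$ lowers $\Psi$ by at least $\omega/3$, and a link step on $e$ raises $\Psi$ by at most $3\delta$.
\end{lemma}
\begin{proof}
Suppose the step sends $x$ along the new arc and changes each old arc by $\Delta_a$, where $|\Delta_a|\le u\bar f_a$ and $u\le1/10$. The change is a circulation, so $\eta\cost\vf$ changes by $x\sigma_e(\vy)+\sum_a\Delta_a\sigma_a(\vy)$. The old regularizers change by $-\sum_a\Delta_as_a(x_a)$ for intermediate points $x_a$. By \eqref{eq:smooth} and \eqref{eq:witness}, $|\sigma_a(\vy)-s_a(x_a)|\le4(u+\gamma)\ell_a$. So $\Psi$ changes by at most
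\begin{equation}\label{eq:push}
\frac{3\beta x}{\tau_k}+4(u+\gamma)\sum_a\ell_a|\Delta_a|+\varphi_e(x).
\end{equation}

In a probe step, $x=3\gamma\tau_k$. By Lemma~\ref{lem:cand}(a) we may take $u=6\gamma$, and $\ell_a\le4/\tau_k$ on the path. Thus \eqref{eq:push} is at most
\[
9\gamma\beta+336h\gamma^2+3\lambda-\omega\ln3\le10\gamma\beta+\frac{\omega}{10}-\omega\le-\frac{\omega}{3}.
\]

In a link step, $\tau_k/\delta\le x\le2\tau_k/\delta$. The $q$ paths lie in different probe graphs, so they share no arc. By Lemma~\ref{lem:inv}(b) we may take $u=1/10$, and $\ell_a\le2\omega/\theta_k=40\beta/\tau_k$ on the paths. Thus \eqref{eq:push} is at most
\[
\frac{6\beta}{\delta}+\frac45\cdot\frac{80h\beta}{\delta}+3\lambda+\delta\le\frac{70h\beta}{\delta}+2\delta=3\delta.\qedhere
\]
\end{proof}

We can now bound the number of steps of every kind.

\begin{lemma}[Iteration count]\label{lem:count}
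At all times $\Psi\le N^{1+o(1)}$. The total number of calls to \textsc{Step}, probe steps and link steps is $N^{1+o(1)}$.
\end{lemma}
\begin{proof}
Consider the execution up to any moment. Let $A_k$ and $D_k$ count the link steps and the breaks at scale $k$. Lemma~\ref{lem:cluster}(b) gives $6\delta A_k\le N+D_k$. So these events together change $\Psi$ by at most
\[
3\delta A_k-D_k\le N-3\delta A_k .
\]
There are at most $L$ doublings of $\eta$. By \eqref{eq:gap}, the $p$-th raises $\Psi$ by at most $3G\le3\Psi_p/L+6W$, where $\Psi_p$ is the potential just before it. Initially $\Psi\le1+6\lambda N+W\le2W$.

Let $S$ count the circulations added by \textsc{Step}, and let $P$ count the probe steps. Adding up all changes and using $LN\le W$, we get
\begin{equation}\label{eq:total}
\Psi+\frac{\gamma\xi}{2\kappa}S+\frac{\omega}{3}P+3\delta\sum_kA_k\ \le\ 9LW+\frac3L\sum_p\Psi_p ,
\end{equation}
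where $p$ ranges over the doublings so far. By induction on $p$, this gives $\Psi_p\le9LW(1+3/L)^{p-1}\le9e^3LW$. Hence the right side of \eqref{eq:total} is $O(LW)=N^{1+o(1)}$. All terms on the left are nonnegative, and their coefficients are $N^{-o(1)}$. Finally, every certificate is followed by a probe step, a link step, a doubling or termination.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At termination, \eqref{eq:gap} gives $\cost\vf-OPT\le N^2/\eta\le\eps$. The flow uses $N^{1+o(1)}$ arcs. It can be made integral in $N^{1+o(1)}$ time without increasing its cost \cite{KP15}. For integer costs, shift them into $[0,C]$, divide by $C$, and take $\eps=1/(2C)$.

By Lemma~\ref{lem:count} and Theorem~\ref{thm:mrc}, there are $N^{1+o(1)}$ refreshes, breaks and path queries. So Theorems~\ref{thm:mrc} and~\ref{thm:apsp} and Lemmas~\ref{lem:cluster} and~\ref{lem:coord} take $N^{1+o(1)}$ time over all scales and all values of $\eta$. This also bounds the number of changes to labels, depths and coordinates.

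It remains to find candidates. Call the product of a set of rows and a set of columns a \emph{rectangle}. The pairs whose smaller depth is $d$ form two rectangles: rows of depth $d$ with columns of depth at least $d$, and rows of depth above $d$ with columns of depth $d$. Splitting these by $d$-label expresses the pairs joined at scale $k-1$ as a union of rectangles, with each vertex in $O(J)$ of them. Splitting instead by a bit position and the value of that bit, with opposite values on the two sides, expresses the pairs not joined at scale $k$ as a union of $O(J\log N)$ rectangles.

Intersect the two families. Each vertex lies in $\polylog N$ of the resulting rectangles, and its own labels and depths determine which. For each rectangle, use Theorem~\ref{thm:bcp} with weights $\zeta_i/\eta$ on rows and $-\zeta_j/\eta$ on columns. The rectangle contains a candidate exactly when its closest pair satisfies \eqref{eq:cand}, and we keep a list of such rectangles. Each change of a label, depth or coordinate costs $\polylog N$ oracle operations. Rebuilding at the doublings costs $N\polylog N$ in total.
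\end{proof}

\section{Maintaining the Clusters}\label{sec:cluster}

We now prove Lemmas~\ref{lem:cluster} and~\ref{lem:coord}. We need two deterministic results on expanders.

\begin{theorem}[Decomposition \cite{CGLNPS20} and pruning \cite{SW19}]\label{thm:exp}
\leavevmode
\begin{enumerate}
\item[(a)] Given a graph with $E$ edges and $0<\rho\le1$, one can partition its vertices in $E^{1+o(1)}$ time into sets that induce $(\rho/E^{o(1)})$-expanders, with at most $\rho E$ edges between the sets.
\item[(b)] For a $\phi$-expander under edge deletions, one can maintain a growing set of \emph{pruned} vertices such that the remaining vertices induce a $\phi/6$-expander. After $t$ deletions the pruned set has volume at most $20t/\phi$, and the time used is $\Ot(t/\phi^2)$.
\end{enumerate}
\end{theorem}
Part (b) is usually stated for $t\le\phi E/10$. Beyond that point we prune the whole graph, which respects the stated bound.

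\paragraph{Rounds and epochs.} Let
\[
K=\big\lceil2^{\sqrt{\log_2N}}\big\rceil,\qquad J=\lfloor\log_KN\rfloor,\qquad B_d=K^{J-d},\qquad H=\lfloor80K\ln N\rfloor+1 .
\]
We use Theorem~\ref{thm:exp}(a) with $\rho=1/(200H)$. Let $\phi=N^{-o(1)}$ be the conductance it guarantees on graphs with at most $N^2$ edges.

Each depth $d$ has its own set of links $E_d$. It works in \emph{rounds}, which are divided into \emph{epochs}.
\begin{itemize}
\item To start a round, release all of $E_d$ and start an epoch.
\item To start an epoch, decompose $(V_d,E_d)$ into expanders, called \emph{clusters}, and make each $v\in V_d$ its own \emph{anchor}. If $d<J$, set $V_{d+1}=\emptyset$ and start a round at depth $d+1$.
\end{itemize}
The $d$-label of a vertex is the name of the cluster that contains its anchor. A vertex that enters $V_d$ during an epoch forms a singleton cluster and is its own anchor. Initially we start a round at depth $0$.

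\paragraph{\textsc{Add}$(u,v)$.} Name the endpoints so that $u$ has the smaller depth, $d$. Put the new link in $E_d$. If this is the $B_d$-th link added to $E_d$ in the current epoch, the epoch is \emph{complete}, and we start a new epoch at depth $d$. Otherwise, make $u$ the anchor of $v$ at depth $d$, through the new link, and put $u$ and $v$ in $V_{d+1}$.

\paragraph{\textsc{Break}$(a)$.} Remove $a$ from its set $E_d$. If the current round has now seen at least $\phi B_d/10^4$ breaks in $E_d$, start a new round at depth $d$. Otherwise, if $a$ is an edge of one of the expanders, prune that expander and make each pruned vertex a singleton cluster. If $a$ attaches a vertex to its anchor, \emph{reset} that vertex to be its own anchor.

\medskip
Since $B_J=1$, no vertex goes below depth $J$. Also $|V_{d+1}|\le2B_d$, so $|V_d|\le2KB_d$ for every $d$. A vertex plays the role of $u$ at most once in an epoch, because its depth then increases. In particular, it is the anchor of at most one other vertex.

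The key point is that links between different clusters cannot keep arriving for long.

\begin{lemma}[Few epochs]\label{lem:epochs}
A round contains at most $H$ epochs.
\end{lemma}
\begin{proof}
Write $B=B_d$, and suppose that the first $H$ epochs of a round at depth $d$ are all complete. During them $|E_d|\le HB$, so each decomposition cuts at most $B/200$ links. There are fewer than $\phi B/10^4$ breaks in total, so at most $B/500$ vertices are pruned in any epoch.

\emph{A matching for each epoch.} To each \textsc{Add}$(u,v)$ at depth $d$, associate the couple $\{p,u\}$, where $p$ is the anchor of $v$ just before the call. Its vertices lie in different clusters at that time, since $u,v$ are not joined. They are connected by a path of at most two links, and each link lies on at most two such paths.

Discard the couples in which $p=v$ because of a reset, and those containing a vertex pruned in this epoch. After the first of these removals, a vertex is in at most three couples: once as $u$, once as its own anchor, and once as the anchor of another vertex. So at least $0.99B$ couples remain after both. They contain a matching of size at least $0.19B$. Each of its couples crosses the partition $\mathcal P$ computed at the start of the epoch, where vertices that arrive later count as singletons.

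\emph{Entropy.} Consider all vertices that belong to $V_d$ at some time in the round. Give each such $x$ a probability distribution $\pi_x$ on these vertices, initially the point mass at $x$. At the end of each epoch, replace $\pi_p$ and $\pi_u$ by their average for every couple $\{p,u\}$ of its matching.

Fix an epoch and its partition $\mathcal P$. The \emph{foreign mass} of $x$ is the mass of $\pi_x$ outside the part of $\mathcal P$ containing $x$. Averaging within a part preserves the total foreign mass, and averaging across parts increases it by at most $1$. An earlier couple that crosses $\mathcal P$ has a link crossing $\mathcal P$ on its path. That link is either broken or cut by the current decomposition, so there are at most $B/100$ such links. Hence the total foreign mass at the start of the epoch is at most $B/50$, and at most $0.08B$ vertices have foreign mass above $1/4$.

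Therefore at least $B/10$ couples of the matching have $\pi_p$ and $\pi_u$ at total variation distance at least $1/2$. Averaging such a couple to $\bar\pi$ increases the sum of the two entropies by
\[
\mathrm{KL}(\pi_p\|\bar\pi)+\mathrm{KL}(\pi_u\|\bar\pi)\ge1/4,
\]
by Pinsker's inequality. The other averagings do not decrease entropy. So the total entropy after $H$ epochs is at least $HB/40>2KB\ln N$. This is impossible for at most $2KB$ distributions on at most $N$ points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
(a) By Lemma~\ref{lem:epochs}, there are at most $\sum_dHB_d\le2HN$ links. Each cluster is a $\phi/6$-expander, so it has diameter $O(\phi^{-1}\log N)$. Each vertex is within one link of its anchor.

(b) Let $t_d$ be the number of rounds at depth $d$. Apart from the first round at depth $0$, a round is started by an epoch one depth up or by breaks at its own depth. Thus
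\[
t_0B_0\le N+\frac{10^4D}{\phi},\qquad
t_{d+1}B_{d+1}\le\frac HK\,t_dB_d+\frac{10^4D}{\phi}.
\]
Since $H/K=O(\log N)$ and $J\le\sqrt{\log_2N}$, we have $(H/K)^J=N^{o(1)}$. Hence $t_dB_d\le N^{o(1)}(N+D)$ for every $d$.

There are at most $Ht_d$ epochs at depth $d$. Each accounts for at most $B_d$ calls to \textsc{Add}. Its decomposition, pruning and relabeling take $B_dN^{o(1)}$ time. Summing over $d$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
We keep a number $z_v$ for each vertex of each cluster. For an edge $a=(i,j)$ of the cluster's expander, define the residual $e_a=z_i-z_j-g_a$. The \emph{imbalance} $I_v$ is the sum of the residuals on edges leaving $v$ minus the sum on edges entering $v$.

At the first checkpoint after a cluster is created, choose $z$ to have zero residual on a breadth-first spanning tree. At every checkpoint, while some $v$ has $|I_v|>\nu\deg v$, subtract $I_v/\deg v$ from $z_v$. The imbalances, and the list of vertices violating this bound, are updated locally.

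\emph{Accuracy.} When this loop stops, let $\vx=\bm z-\vy$ on a nonsingleton cluster, and let $\mP$ be its lazy random walk matrix. We have $|e_a-(x_i-x_j)|\le\nu$ and $|I_v|\le\nu\deg v$. These give $\|\vx-\mP\vx\|_\infty\le\nu$, and so $\|\vx-\mP^t\vx\|_\infty\le t\nu$ for every $t$.

By Cheeger's inequality, for some $t=O(\phi^{-2}\log N)$ any two rows of $\mP^t$ are within total variation distance $1/2$. Writing $\osc$ for maximum minus minimum, we get $\osc\vx\le2t\nu+\frac12\osc\vx$. Therefore $\osc\vx\le4t\nu$.

If $v$ is its own anchor, set $\zeta^d_v=z_v$. If it is attached to its anchor $u$ by a link $a$, set $\zeta^d_v=z_u+g_a$ when $a$ leaves $v$, and $\zeta^d_v=z_u-g_a$ when $a$ enters $v$. The claimed accuracy holds once $R\ge4t+2$.

\emph{Time.} Consider the energy $\sum_ae_a^2$. An update at $v$ takes $O(\deg v)$ time, changes at most two coordinates, and lowers the energy by $I_v^2/\deg v>\nu^2\deg v$. It therefore suffices to bound the increases of the energy.

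A new cluster has diameter $N^{o(1)}$, so its initial residuals are at most $N^{o(1)}\nu$. By Lemma~\ref{lem:cluster}(b), new clusters contribute $\nu^2N^{o(1)}(N+D)$ in total. Deleting edges and pruning vertices only lower the energy. After a checkpoint, every residual is at most $(4t+1)\nu$ in absolute value. So a link whose $g_a$ changes before the next checkpoint adds at most $(4t+1+\Lambda)^2\nu^2$. Dividing the total increase by $\nu^2$ gives the bound.
\end{proof}

\section{Bottleneck Transport and Applications}\label{sec:bottleneck}

A binary search for the bottleneck value would require selecting among the $nm$ entries of $\mC$. We avoid this by always taking the candidate with the smallest entry.

\begin{proof}[Proof of Theorem~\ref{thm:bottleneck}]
Let $\mX^*$ be an optimal plan, with bottleneck value $c^*$. We modify Algorithm~\ref{alg} with $\eps=1/2$. The initial arcs get cost $1$, and all pairs, hence all later arcs, get cost $0$. Thus $OPT=0$, and $\cost\vf$ is the flow remaining on the initial arcs.

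In the definition of a candidate, replace \eqref{eq:cand} by
\begin{equation}\label{eq:cand2}
\lfloor\zeta_j\tau_k/\beta\rfloor\le\lfloor\zeta_i\tau_k/\beta\rfloor+1 .
\end{equation}
This follows from \eqref{eq:cand}, so Lemma~\ref{lem:cand}(b) still holds. It implies $\zeta_j-\zeta_i\le2\beta/\tau_k$, so candidates satisfy the hypothesis of Lemma~\ref{lem:steps}.

At a centered state, replace the test ``there is no candidate'' by
\begin{equation}\label{eq:test}
\eta\sum_a\mQ_a\bar f_a\le2\sum_a\bar f_a\ell_a .
\end{equation}
Both sums are maintained under refreshes. If \eqref{eq:test} holds, then \eqref{eq:gap} holds by Lemma~\ref{lem:inv}(a) and \eqref{eq:smooth}, and we double $\eta$ or terminate as before. Otherwise we take the candidate, over all scales, with the smallest entry of $\mC$.

We claim that this candidate exists and has entry at most $c^*$. If \eqref{eq:test} fails, then
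\[
\eta\cost\vf>1.5\,G\ge\sum_af_a\sigma_a(\vy).
\]
By \eqref{eq:identity}, $\sum_e\mX^*_e\sigma_e(\vy)<0$. So some pair in the support of $\mX^*$ has negative reduced cost, and it is a candidate by Lemma~\ref{lem:cand}(b).

The proof of Lemma~\ref{lem:count} used only two facts about the driver: \eqref{eq:gap} holds at each doubling, and each step is made on a pair that is not joined at its scale and satisfies the hypothesis of Lemma~\ref{lem:steps}. So its bounds are unchanged. At termination $\cost\vf\le1/2$, and rounding gives an integral flow of cost $0$. That flow avoids the initial arcs, so all entries it uses are at most $c^*$.

Finally, \eqref{eq:cand2} compares two integers of $\polylog N$ bits. Shift them to be nonnegative and group the pairs by longest common prefix. This expresses \eqref{eq:cand2} as a union of rectangles, with each vertex in $\polylog N$ of them. Intersect these with the rectangles in the proof of Theorem~\ref{thm:main}. Every pair in a resulting rectangle is a candidate. We apply Theorem~\ref{thm:bcp} to $\mC$ with zero weights in each rectangle, and keep the closest pairs in a heap. The algorithm of \cite{Epp95} and the heap only compare entries.
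\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
(a) Dynamic Euclidean nearest neighbor search in the plane has $T=\polylog N$, deterministically \cite{Cha20}. Apply Theorem~\ref{thm:bottleneck}.

(b) A weighted nearest neighbor query for squared Euclidean distance is a vertical ray shooting query in a lower envelope of hyperplanes in $\R^{d+1}$. By \cite{AM95}, queries and updates can be balanced at $T=O(N^{1-2/(\lceil d/2\rceil+1)+\eps_0/2})$. Apply Theorems~\ref{thm:bottleneck} and~\ref{thm:main}.

(c) Let $\mC_{ij}$ be $0$ on edges and $1$ on nonedges, with unit masses. To test for a matching of size $s$, add a row of mass $m-s$ and a column of mass $n-s$, omitting either if its mass is zero. Their entries are $0$, except for a $1$ where they meet. The bottleneck value is $0$ exactly when a matching of size $s$ exists. Use Theorem~\ref{thm:bottleneck} and binary search on $s$. For points and disks, lifting to a paraboloid turns the two kinds of neighbor query into extreme point and vertical ray shooting queries in $\R^3$. Both have $T=\polylog N$ \cite{Cha20}.

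(d) Store each weighted set as an array. Answer each query by quantum minimum finding \cite{DH96}, in $\Ot(\sqrt N)$ time and with failure probability $N^{-10}$. Apply Theorem~\ref{thm:main} and a union bound.
\end{proof}

\end{document}
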